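\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ein}{\E_{\mathrm{in}}}
\newcommand{\Eout}{\E_{\mathrm{out}}}
\newcommand{\Es}{\E_{\star}}
\newcommand{\Chat}{\widehat{C}^{\alpha}_{T+1}}
\newcommand{\MultiSPCI}{\texttt{MultiDimSPCI}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of conditional coverage for ellipsoidal conformal sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
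Conformal prediction extends to vector-valued time series when residuals are ranked by their Mahalanobis length. Xu, Jiang and Xie bounded the conditional coverage gap of the resulting ellipsoidal sets, relying on Vershynin's theorem on sample covariance matrices. We give a short proof of their main theorem that needs no random matrix theory. After whitening, the mean error of the non-conformity score is controlled by the trace norm of the covariance error, and one calculation shows this for the training sample and the test point together. The only concentration results used are the Dvoretzky--Kiefer--Wolfowitz and bounded differences inequalities, once each. The proof needs fewer assumptions than the original and yields a smaller bound.
\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a point predictor into a set predictor by comparing the non-conformity score of a candidate response with the scores seen in the past \citep{vovk}. For a response in $\R^p$, a natural score is the squared Mahalanobis length of the residual. The method \MultiSPCI{} of \citet{xjx} uses this score for time series. Its coverage does not follow from the usual rank argument: the residuals need not be exchangeable, and the same residuals determine both the covariance estimate and the quantiles.

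The main theorem of that work \citep[Theorem 4.12]{xjx} bounds the conditional coverage gap with $T$ training samples. Its proof estimates each score error separately through $|z^\top Dz|\le\|z\|^2\|D\|$, where $D$ is the error in the inverse covariance. This costs a factor $p$. To reach a score error near $p^{3/2}/\sqrt T$, one then needs a spectral-norm rate near $\sqrt{p/T}$, which is supplied by a deep theorem of \citet{vershynin}.

We average over $z$ first. If $z$ has identity second-moment matrix and $D$ is symmetric, diagonalizing $D$ gives
\begin{equation}\label{eq:idea}
\E|z^\top Dz|\le\|D\|_1\le\sqrt p\,\|D\|_F ,
\end{equation}
with $\|\cdot\|_1$ the trace norm and $\|\cdot\|_F$ the Frobenius norm. The cost is now only $\sqrt p$, so the Frobenius rate $p/\sqrt T$ is enough, and that rate comes from a variance computation. Our contributions are the following.
\begin{itemize}
\item We prove the theorem of \citet{xjx}, with its numerical constants, from two short lemmas (Corollary \ref{cor}). No result of theirs and no matrix concentration theorem is used.
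\item We obtain it from a sharper bound (Theorem \ref{thm}), which dispenses with their moment condition, their variance condition and their eigenvalue condition on the estimated covariance.
\item We cover both the centered score of their algorithm and the uncentered score of their analysis, and we avoid two gaps in the original argument (Section \ref{sec:compare}).
\end{itemize}
Table \ref{tab} sets the two proofs side by side.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Both also use the Dvoretzky--Kiefer--Wolfowitz inequality.}\label{tab}
\begin{tabular}{p{2.9cm}|p{6.3cm}|p{5.3cm}}
 & \citet{xjx} & This paper\\\hline
Sampling error & Vershynin's theorem and two Chebyshev arguments & One bounded differences argument\\\hline
Covariance error & Three matrices, each expanded and bounded in spectral norm & One line in trace norm, Eq.~\eqref{eq:trace}\\\hline
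From scores to coverage & Counting argument for training scores, indicator comparison for the test score & One Markov inequality for both
\end{tabular}
\end{table}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The trace norm is the sum of the singular values, so $\|ab^\top\|_1=\|a\|\|b\|$. We write $A\preceq A'$ when $A'-A$ is positive semidefinite, and $F(x-)$ for a left limit. Logarithms are natural.

\subsection{Literature review}

\noindent\textit{CP for dependent data.} The strategy of comparing estimated scores with oracle scores whose cumulative distribution function (CDF) is Lipschitz appears in \citet{cwz} and \citet{xuxie}. It is the strategy of \citet{xjx}, the closest work to ours, and we keep it. Our passage from a mean error to a distance between CDFs is a form of the standard comparison of the Kolmogorov and Wasserstein metrics \citep{ross}, which \citet{wass} also apply to coverage gaps.

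\medskip
\noindent\textit{Later multi-dimensional guarantees.} We know of no second proof of the theorem considered here. Later papers treat related settings. \citet{graphs} restate the guarantee for graph data with a known covariance. \citet{flow} obtain a bound of the same form for a score given by a fixed, trained flow. \citet{kernel} fit a regularized kernel score on a separate fold and control its covariance in operator norm. \citet{space} estimate the covariance from forecast samples, use operator-norm concentration, and assume that the conformal set is stable under perturbations of the covariance.

\medskip
\noindent\textit{Covariance estimation.} \citet{vershynin} gives nearly optimal spectral-norm rates under a moment of order $q>4$. For bounded vectors the Frobenius norm is far easier, since the sample second moment is then an average of bounded vectors in a Euclidean space. Applying the inequality of \citet{mcdiarmid} to this average is an idea we take from \citet{stc}. What we add is the observation that, by \eqref{eq:idea}, this weak estimate already gives the full coverage theorem.

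\section{Problem setup}

We observe features $X_t$ and responses $Y_t\in\R^p$ obeying
\[
Y_t=f(X_t)+\varepsilon_t,\qquad t=1,\dots,T+1,
\]
where $f$ is unknown and the noise has mean zero and covariance $\Sigma$. The features may include past responses. A fitted predictor $\hat f$ gives residuals $\hat\varepsilon_t=Y_t-\hat f(X_t)$ and estimation errors $\Delta_t=\hat\varepsilon_t-\varepsilon_t=f(X_t)-\hat f(X_t)$.

Let $\G$ be the $\sigma$-field generated by $\hat f$, the training data $\{(X_t,Y_t)\}_{t\le T}$ and the new feature $X_{T+1}$. From this information one builds a region $\Chat$ meant to contain $Y_{T+1}$ with probability $1-\alpha$. We bound the deviation from $1-\alpha$ conditionally on $\G$, and then conditionally on $X_{T+1}$ alone.

\section{Method}

We first recall the region being analyzed, then introduce the coordinates used in our proof, and finally compare with the original argument.

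\subsection{Ellipsoidal uncertainty set}

Define
\[
\bar\varepsilon=\frac1T\sum_{t=1}^T\hat\varepsilon_t,\qquad
\widehat\Sigma=\frac1T\sum_{t=1}^T(\hat\varepsilon_t-\bar\varepsilon)(\hat\varepsilon_t-\bar\varepsilon)^\top,\qquad
\hat e_t=(\hat\varepsilon_t-m)^\top\widehat\Sigma^{-1}(\hat\varepsilon_t-m).
\]
The center $m$ may be $\bar\varepsilon$, as in the algorithm of \citet{xjx}, or $0$, as in their analysis. Let $\widehat F$ be the empirical CDF of $\hat e_1,\dots,\hat e_T$, and let $\widehat Q(\tau)$ be any empirical $\tau$-quantile, meaning that
\begin{equation}\label{eq:quantile}
\widehat F(\widehat Q(\tau)-)\le\tau\le\widehat F(\widehat Q(\tau)).
\end{equation}
The region consists of the responses whose score falls between two quantiles:
\begin{equation}\label{eq:region}
Y_{T+1}\in\Chat\iff\widehat Q(\hat\beta)\le\hat e_{T+1}\le\widehat Q(1-\alpha+\hat\beta).
\end{equation}
We allow any $\G$-measurable $\hat\beta\in[0,\alpha]$, including the volume-minimizing choice made by \MultiSPCI{}. Normalizing $\widehat\Sigma$ by $T-1$, as \citet{xjx} do, rescales all scores and quantiles alike and gives the same region. If $\widehat\Sigma$ is singular, the region may be defined in any way.

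\subsection{Whitening and two averages}

Put
\[
z_t=\Sigma^{-1/2}\varepsilon_t,\qquad u_t=\Sigma^{-1/2}(\hat\varepsilon_t-m),\qquad M=\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}.
\]
Then $\hat e_t=u_t^\top M^{-1}u_t$, and the oracle score $e_t=\varepsilon_t^\top\Sigma^{-1}\varepsilon_t$ equals $\|z_t\|^2$. We write $F_e$ for its CDF. For a function $g$, which may depend on $\G$, define the in-sample and out-of-sample averages
\[
\Ein\,g(u,z)=\frac1T\sum_{t=1}^Tg(u_t,z_t),\qquad
\Eout\,g(u,z)=\E[g(u_{T+1},z_{T+1})\mid\G].
\]
The symbol $\Es$ stands for either one, and $\p_\star$ for the corresponding probability. Under both, $M$ is a constant matrix, $\hat e=u^\top M^{-1}u$ and $e=\|z\|^2$. Since a shift does not change a covariance,
\begin{equation}\label{eq:M}
M=\Ein[uu^\top]-\bar u\bar u^\top,\qquad\text{where }\bar u=\Ein u.
\end{equation}

\subsection{Comparison with the original proof}\label{sec:compare}

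Under either average, $u$ is close to $z$ in mean square and $z$ has nearly identity second moments. These facts drive the whole perturbation argument, so the test point needs no separate treatment. The argument is deterministic, so the dependence between $\widehat\Sigma$ and the training scores causes no difficulty.

This route also bypasses two steps of \citet{xjx} that do not hold as written. The first display in the proof of their Lemma B.4 omits the cross term $2\Delta^\top\widehat\Sigma^{-1}\varepsilon$. The proof of their Theorem B.8 bounds $|\hat e_{T+1}-e_{T+1}|$ by the estimation error of $\hat f$, although this difference is in general nonzero even when $\hat f=f$. Corollary \ref{cor} shows that their main bound survives both.

\section{Theoretical Analysis}

We list the assumptions, state two lemmas, and then give the coverage bounds. The first lemma contains all of the concentration and the second all of the linear algebra. Proofs are in Appendix \ref{app:proof}.

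\begin{assumption}[Independent noise, Lipschitz CDF]\label{a1}
The vectors $\varepsilon_1,\dots,\varepsilon_{T+1}$ are i.i.d., $\varepsilon_{T+1}$ is independent of $\G$, and $F_e$ is $L_{T+1}$-Lipschitz.
\end{assumption}

\begin{remark}
Independence of the new noise from the information used to predict it is implicit in \citet{xjx}, where the conditioning on $X_{T+1}$ is dropped at the start of the proof of Theorem B.8. Some such condition is unavoidable: if $X_{T+1}$ revealed $\varepsilon_{T+1}$, the coverage given $\G$ would be $0$ or $1$.
\end{remark}

\begin{assumption}[Estimation error]\label{a2}
Almost surely, $\frac1T\sum_{t\le T}\|\Delta_t\|^2\le\delta_T^2$ and $\|\Delta_{T+1}\|\le\delta_T$.
\end{assumption}

\begin{assumption}[Nondegenerate, bounded noise]\label{a3}
For some $\lambda,K_1>0$, we have $\Sigma\succeq\lambda I$ and $\|\varepsilon_t\|^2\le K_1p$ almost surely.
\end{assumption}

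\begin{remark}
\citet{xjx} print the eigenvalue condition as $\|\Sigma\|\ge\lambda$, but explain and use it as $\Sigma\succeq\lambda I$. They impose it on $\widehat\Sigma$ too. They also assume $\mathrm{Var}\|\varepsilon\|^2\le K_2p$ and $\E|\langle\varepsilon,x\rangle|^q\le L^q$ for unit vectors $x$ and some $q>4$. We need none of these three further conditions.
\end{remark}

The bounds are expressed through
\begin{equation}\label{eq:par}
s=\sqrt{\frac{\log(16T)}{T}},\qquad B=\frac{K_1p}{\lambda},\qquad
\gamma=\frac{2\delta_T}{\sqrt\lambda}+3Bs,\qquad\theta=\sqrt p\,\gamma .
\end{equation}
Note that $e_t\le B$ and $\E e_t=p$. Hence $p\le B$, that is, $\lambda\le K_1$.

\begin{lemma}[Concentration of the training noise]\label{l1}
Under Assumptions \ref{a1} and \ref{a3}, the event $\Omega_T\in\G$ on which
\[
\sup_x|\p_{\mathrm{in}}(e\le x)-F_e(x)|\le s,\qquad\|\Ein z\|\le3Bs,\qquad\|\Ein[zz^\top]-I\|_F\le3Bs
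\]
has probability at least $1-T^{-2}$.
\end{lemma}

\begin{lemma}[Mean error of the scores]\label{l2}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold and $\theta\le1/50$. On $\Omega_T$, the matrix $M$ is invertible and $\Es|\hat e-e|\le9\theta$ for both averages.
\end{lemma}

Markov's inequality converts Lemma \ref{l2} into a coverage bound.

\begin{theorem}[Coverage given the training data]\label{thm}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a3}, for all $p$, $T$ and $\alpha\in(0,1)$, we have on $\Omega_T$
\[
\bigl|\p(Y_{T+1}\in\Chat\mid\G)-(1-\alpha)\bigr|\le4s+12(L_{T+1}+1)\sqrt\theta .
\]
\end{theorem}

The original theorem now follows by comparing constants.

\begin{corollary}[Theorem 4.12 of \citealp{xjx}]\label{cor}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold. Let $p\ge2$, $q>4$, $0<\delta\le1/3$ and $K_3\ge\max\{K_1,1\}$. Put $C=5000K_1\sqrt q$ and
\begin{align*}
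C_S^2=\frac{\delta_T^2}{\lambda}+\frac{K_3}{\lambda^2}\biggl[&C\Bigl(\frac1\delta\Bigr)^{\frac{20}{9q}}\log\Bigl(\frac1\delta\Bigr)(\log\log p)^2\frac{p^{3/2-2/q}}{T^{1/2-2/q}}
+22K_3\max\Bigl\{\frac{p^3}{T\delta},\,p^{3/2}\delta_T\Bigr\}\biggr].
\end{align*}
For every $T$ and $\alpha\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:xjx}
\bigl|\p(Y_{T+1}\in\Chat\mid X_{T+1})-(1-\alpha)\bigr|\le12\sqrt{\frac{\log(16T)}{T}}+4(L_{T+1}+1)(C_S+\delta_T).
\end{equation}
The same is true with the conditioning on $\G$ in place of $X_{T+1}$.
\end{corollary}

\begin{remark}
These parameter ranges contain those in which \citet{xjx} work. Their Lemma B.3 requires $p\ge4$, and the proof of their Lemma B.4 takes $\delta\le1/3$ and $K_3=K_1+\sqrt{3K_2}\ge1$. Appendix \ref{app:ex} shows that the bound is false without the convention $K_3\ge1$. Their $C$ is an unspecified function of $K_1$, $q$ and $L$. Theorem \ref{thm} involves none of these restrictions.
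\end{remark}

\begin{remark}
Up to logarithms and with the other constants fixed, $\sqrt\theta$ has order $p^{3/4}T^{-1/4}+p^{1/4}\delta_T^{1/2}$. The corresponding terms of $C_S$ are larger by factors $(T/p)^{1/q}$ and $\sqrt p$.
\end{remark}

\section{Discussions}

To bound the coverage gap of an ellipsoidal conformal set, it suffices to control the scores on average, and the average error is governed by a trace norm. This removes spectral-norm covariance estimation from the proof. Like the theorem it reproves, our result concerns empirical quantiles and i.i.d.\ noise. We do not treat quantile regression or the corollary of \citet{xjx} for mixing noise, and we do not claim that the rate is optimal.

\appendix

\section{Additional example}\label{app:ex}

This example, which is not used in the proofs, shows that \eqref{eq:xjx} needs the convention $K_3\ge1$. Let $p=2$. Let $e_t$ have mean $2$ and a density on $[0,10^4]$ that is at most $1$, and equal to $1$ on $[10^4-10^{-5},10^4]$. Put $\varepsilon_t=\sigma\sqrt{e_t}\,w_t$, with $w_t$ independent and uniform on the four signed coordinate vectors. We may take $L_{T+1}=1$, $\lambda=\sigma^2$, and $K_3=K_1+\sqrt{3K_2}$ a fixed multiple of $\sigma^2$. With deterministic features, let $\Delta_t=0$ for $t\le T$ and $\Delta_{T+1}=(\sigma d,0)$, where $d=\alpha=10^{-8}$. Thus $\delta_T=\sigma d$.

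As $T\to\infty$ and then $\sigma\to0$, the right side of \eqref{eq:xjx} tends to $8d$. However, all training scores are at most $10^4+o(1)$, while the test score is $(\sqrt{e_{T+1}}+d)^2+o(1)$ when $w_{T+1}=(1,0)$. The miscoverage is therefore asymptotically at least $(200d-d^2)/4>49d$, and the gap exceeds $48d$.

\section{Proof}\label{app:proof}

We use two classical inequalities, valid for all $r>0$.
\begin{itemize}
\item \emph{Dvoretzky--Kiefer--Wolfowitz} \citep{massart}. The empirical CDF of $T$ i.i.d.\ real variables differs from their CDF by more than $r$ in supremum norm with probability at most $2\exp(-2Tr^2)$.
\item \emph{Bounded differences} \citep{mcdiarmid}. If $W$ is a function of $T$ independent variables, and changing any one of them changes $W$ by at most $c$, then $\p(W>\E W+r)\le\exp(-2r^2/(Tc^2))$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{l1}]
The first bound fails with probability at most $2\exp(-2Ts^2)$. For the other two, consider $\xi_t=(z_t,\,z_tz_t^\top-I)\in\R^{p+p^2}$. These vectors are i.i.d.\ and centered, and
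\[
\|\xi_t\|^2=e_t(e_t-1)+p\le B(B-1)+B=B^2 .
\]
Hence $W=\|\frac1T\sum_{t\le T}\xi_t\|$ satisfies $\E W\le(\E W^2)^{1/2}\le B/\sqrt T\le Bs$. Changing one $\xi_t$ moves $W$ by at most $2B/T$, so $\p(W>3Bs)\le\exp(-2Ts^2)$. The total failure probability is at most $3(16T)^{-2}\le T^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
On $\Omega_T$ we have $\|\Sigma^{-1/2}\bar\varepsilon\|\le3Bs+\delta_T/\sqrt\lambda$. Moreover $u_t-z_t=\Sigma^{-1/2}(\Delta_t-m)$, $\bar u=\Sigma^{-1/2}(\bar\varepsilon-m)$ and $\Eout[zz^\top]=I$. So, for either center and either average,
\[
\Es\|u-z\|^2\le\gamma^2,\qquad\|\bar u\|\le\gamma,\qquad\|\Es[zz^\top]-I\|_F\le\gamma .
\]
As $\gamma\le\theta\le1/50$, we get $\Es[zz^\top]\preceq(1+\theta)I$. Writing $u+z=(u-z)+2z$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Es\bigl[\|u-z\|\|u+z\|\bigr]\le\gamma\bigl(\gamma+2\sqrt{(1+\theta)p}\,\bigr)\le3\theta .
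\end{equation}
The matrix $uu^\top-zz^\top$ is the symmetric part of $(u-z)(u+z)^\top$, so its trace norm is at most $\|u-z\|\|u+z\|$. By \eqref{eq:M} and \eqref{eq:cs},
\begin{equation}\label{eq:trace}
\|M-I\|_1\le\Ein\|uu^\top-zz^\top\|_1+\sqrt p\,\|\Ein[zz^\top]-I\|_F+\|\bar u\|^2\le3\theta+\theta+\gamma^2\le5\theta .
\end{equation}
Let $M$ have eigenvalues $a_i$ and orthonormal eigenvectors $v_i$. Then $\sum_i|1-a_i|\le5\theta$, and in particular $a_i\ge1-5\theta>0$. Now
\[
\hat e-e=(u-z)^\top M^{-1}(u+z)+\sum_{i=1}^p\frac{1-a_i}{a_i}\langle z,v_i\rangle^2 .
\]
Using \eqref{eq:cs} for the first term and $\Es\langle z,v_i\rangle^2\le1+\theta$ for the second,
\[
\Es|\hat e-e|\le\frac{3\theta+5\theta(1+\theta)}{1-5\theta}\le9\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We may assume $\theta\le1/50$, since otherwise the bound exceeds $1$. Put $h=3\sqrt\theta$. Lemma \ref{l2} and Markov's inequality give $\p_\star(|\hat e-e|>h)\le h$, whence
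\[
\p_\star(e\le x-h)-h\le\p_\star(\hat e\le x)\le\p_\star(e\le x+h)+h\qquad\text{for all }x.
\]
The CDF of $e$ equals $F_e$ under $\p_{\mathrm{out}}$ and is within $s$ of $F_e$ under $\p_{\mathrm{in}}$. Therefore
\begin{equation}\label{eq:cdf}
\sup_x|\p_\star(\hat e\le x)-F_e(x)|\le b:=s+(L_{T+1}+1)h .
\end{equation}
Since $F_e$ is continuous, the same bound holds for $\p_\star(\hat e<x)$.

The in-sample case of \eqref{eq:cdf}, together with \eqref{eq:quantile}, gives $|F_e(\widehat Q(\tau))-\tau|\le b$ for every $\tau$. So the number $F_e(\widehat Q(1-\alpha+\hat\beta))-F_e(\widehat Q(\hat\beta))$ is within $2b$ of $1-\alpha$. By the out-of-sample case and \eqref{eq:region}, it is also within $2b$ of $\p(Y_{T+1}\in\Chat\mid\G)$. The gap is thus at most $4b$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume $C_S\le1$, since otherwise \eqref{eq:xjx} is trivial. As $\lambda\le K_1\le K_3$, this forces $T\ge p^3/\delta$. We claim that
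\[
9\theta=\frac{18\sqrt p\,\delta_T}{\sqrt\lambda}+\frac{27K_1p^{3/2}s}{\lambda}
\le\frac{K_3}{\lambda^2}\biggl[22K_3p^{3/2}\delta_T+27\sqrt{2q}\,K_1\frac{p^{3/2-2/q}}{T^{1/2-2/q}}\biggr]\le C_S^2 .
\]
The first inequality uses $\lambda^{3/2}\le K_3^2$, $\lambda\le K_3$ and
\[
\log(16T)\le\tfrac q2(16T)^{2/q}\le2q\,(T/p)^{4/q},
\]
which holds because $q>4$ and $T\ge p^2$. The second uses $\log(1/\delta)\ge1$, the bound $(\log\log p)^2\ge1/120$ for integers $p\ge2$, and $27\sqrt2\cdot120<5000$.

By Theorem \ref{thm}, the gap given $\G$ is at most $4s+4(L_{T+1}+1)C_S$ on $\Omega_T$, and $\p(\Omega_T^c)\le T^{-2}\le\delta$. This proves the assertion for $\G$. By the tower property, conditioning only on $X_{T+1}$ adds at most $\p(\Omega_T^c\mid X_{T+1})$ to this bound. By Markov's inequality, that term is at most $1/T\le s$ outside an event of probability $1/T\le\delta$. This proves \eqref{eq:xjx}.
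\end{proof}

\end{document}
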